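# A Short Proof of Boundedness and Convergence of the Gradient Method with Smoothing $L_{1/2}$ Penalty and Momentum for Pi-Sigma Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of monotonicity, boundedness and convergence for cyclic gradient training of a pi-sigma network with a smoothing $L_{1/2}$ penalty and adaptive momentum. The activation has a locally Lipschitz derivative, the initial weight is not stationary, and the learning rate is $\eta_m=(1/\eta_0+\beta m)^{-1}$, with $\beta$ large and $\eta_0$ small in an explicit sense. Then the error decreases from cycle to cycle, the weights are bounded, and the gradient tends to zero. If the stationary set is finite, or just totally disconnected, the weights converge. The key observation is that the ratio of the gradient norm to the learning rate never decreases from one cycle to the next.

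**Keywords:** pi-sigma network; smoothing $L_{1/2}$ regularization; momentum; monotonicity; boundedness; convergence.

## 1. Introduction

The pi-sigma neural network (PSNN) of Shin and Ghosh [1] applies an activation function to a product of linear forms in the input. Gradient training is often supplemented by momentum, which reuses the previous weight change [2], and by a penalty on the weights. The $L_{1/2}$ penalty favours sparse weights. It is singular at zero, so it is commonly smoothed there [3].

Mohamed, Mohammed, Elzain, Makin and Noh [4] treat PSNN training with both devices. Their main result consists of three theorems: monotonicity of the error, boundedness of the weights, and weak and strong convergence. The closest earlier work is the deterministic analysis of online training by Wu, Feng and Li [5], Shao, Wu and Liu [6], and Shao and Zheng [7]. The learning rate used below comes from this line of work, as does the idea of carrying a lower bound for the gradient through the cycles by induction.

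Another approach regards a training cycle as one gradient step with an error [8–11]. It permits more general learning rates, but it works with descent up to an error term and so does not give monotonicity. Our Lemma 1 is a standard estimate of this kind. We also use the classical descent argument for a gradient with small relative error [12], and Ostrowski's argument on cluster points [13]. All three are written out in full.

The contribution of this paper is the proof. The argument in [4] uses at least eleven lemmas and about a hundred numbered formulas. It propagates a quadratic inequality between sample gradients, and then obtains weak convergence from further estimates and a separate lemma on numerical series. Here we follow the ratio
$$\|\nabla E(\omega^{mJ})\|/\eta_m .$$
One chain of inequalities shows that this ratio never decreases and stays large enough for every cycle to be a descent step. Summing the descents then bounds the *current* gradient by the remaining decrease of the error. Thus no expansion of the network error, no recursion for squared gradients and no lemma on series is needed. I know of no shorter proof of the three theorems.

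Only the final part of [4], from its formula (74) onward, was available to me. The algorithm and assumptions below are therefore reconstructed from that part and from the usual formulation of [3, 5, 7] as I recall it. All conclusions of the three theorems are proved in this setting, but I have not compared my numerical constants with those of [4]. Remarks 1–3 discuss the assumptions.

Section 2 describes the algorithm, Section 3 states the results, Section 4 proves them, and Section 5 concludes.

## 2. Gradient Method with Smoothing $L_{1/2}$ Penalty and Momentum

Let $(x^j,O^j)\in\mathbb R^n\times\mathbb R$, $1\le j\le J$, be the training samples, and let $g:\mathbb R\to\mathbb R$ be the activation. The weights are $\omega=(\omega_1,\dots,\omega_N)$, with $\omega_k=(\omega_{k1},\dots,\omega_{kn})\in\mathbb R^n$. Norms are Euclidean. The error function is $E=\sum_{j=1}^J E_j$, where
$$E_j(\omega)=\frac12\Big(O^j-g\Big(\prod_{k=1}^N\omega_k\cdot x^j\Big)\Big)^2+\frac{\lambda}{J}\sum_{k,l}f(\omega_{kl})^{1/2}.\tag{1}$$
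Here $\lambda>0$, and $f$ is a smoothing of the absolute value. The usual choice [3], with $a>0$, is
$$f(t)=\begin{cases}|t|,&|t|\ge a,\\[1mm] -\dfrac{t^4}{8a^3}+\dfrac{3t^2}{4a}+\dfrac{3a}{8},&|t|<a.\end{cases}\tag{2}$$

Start from $\omega^0$, and put $\Delta\omega^0=0$ and $\Delta\omega^i=\omega^i-\omega^{i-1}$. For $i=mJ+j$, with $m\ge0$ and $1\le j\le J$, the update is
$$\omega^{i}=\omega^{i-1}-\eta_m\nabla E_j(\omega^{i-1})+\alpha_{m,j}\Delta\omega^{i-1},\tag{3}$$
where
$$\frac1{\eta_{m+1}}=\frac1{\eta_m}+\beta,\qquad \alpha_{m,j}=\frac{\eta_m^2\|\nabla E_j(\omega^{i-1})\|}{\|\Delta\omega^{i-1}\|},\tag{4}$$
and $\alpha_{m,j}=0$ if $\Delta\omega^{i-1}=0$. The momentum term thus has norm at most $\eta_m^2\|\nabla E_j(\omega^{i-1})\|$. As in [4], training stops at once if $\nabla E(\omega^0)=0$, so we suppose $\nabla E(\omega^0)\ne0$.

## 3. Main Results

The first two assumptions concern the model.

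**(A1)** $g$ has a locally Lipschitz derivative.

**(A2)** $f$ has a locally Lipschitz derivative, and $f(t)>0$ and $f(t)\ge|t|$ for all $t$.

The function (2) satisfies (A2). It is $C^2$, and $f(t)-|t|=a(1-s)^3(3+s)/8>0$ for $s=|t|/a<1$.

Define
$$S(\omega)=\sum_{j=1}^J\|\nabla E_j(\omega)\|,\qquad \Omega=\{\omega:E(\omega)\le E(\omega^0)\}.$$
The set $\Omega$ is compact, because $\lambda|\omega_{kl}|^{1/2}\le E(\omega)$. Fix a closed ball $D$ that contains, for each $\omega\in\Omega$, the closed ball with centre $\omega$ and radius $S(\omega)$. By (A1) and (A2), each $\nabla E_j$ is locally Lipschitz. Hence there is $L\ge1$ such that
$$\|\nabla E_j(u)-\nabla E_j(v)\|\le\frac LJ\|u-v\|\qquad(u,v\in D,\ 1\le j\le J).\tag{5}$$
In particular, $\nabla E$ and $S$ are $L$-Lipschitz on $D$. Neither $D$ nor $L$ depends on $\eta_0$ or $\beta$, so the next assumption can always be met.

**(A3)** $\beta\ge6L$ and $0<\eta_0\le\dfrac{\|\nabla E(\omega^0)\|}{12L\,S(\omega^0)}$.

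**(A4)** The set $\Omega_0=\{\omega\in\Omega:\nabla E(\omega)=0\}$ is finite or, more generally, totally disconnected.

Let $\{\omega^i\}$ be generated by (3) and (4).

**Theorem 1 (Monotonicity).** *Under (A1)–(A3), for every $m\ge0$,*
$$E(\omega^{(m+1)J})\le E(\omega^{mJ})-\frac{\eta_m}{3}\|\nabla E(\omega^{mJ})\|^2.\tag{6}$$

**Theorem 2 (Boundedness).** *Under (A1)–(A3), there is $M$ such that $\|\omega^i\|\le M$ for every $i\ge0$.*

**Theorem 3 (Convergence).** *Under (A1)–(A3), $\lim_{i\to\infty}\|\nabla E(\omega^i)\|=0$. If (A4) also holds, then $\lim_{i\to\infty}\omega^i=\omega^*$ for some $\omega^*\in\Omega_0$.*

**Remark 1.** In [4, (75)], the initial rate is chosen so that
$$\|\nabla E(\omega^0)\|^2\ge\gamma\eta_0\sum_j\|\nabla E_j(\omega^0)\|^2$$
for a suitable constant $\gamma$. The sum is at least $S(\omega^0)^2/J\ge S(\omega^0)\|\nabla E(\omega^0)\|/J$. So this choice, with $\gamma=12JL$, implies the bound on $\eta_0$ in (A3).

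## 4. Proofs

Write $G_m=\|\nabla E(\omega^{mJ})\|$ and $S_m=S(\omega^{mJ})$, and note that $G_m\le S_m$. The first lemma compares a cycle with one full gradient step.

**Lemma 1.** *Assume (A1) and (A2). If $\omega^{mJ}\in\Omega$ and $4L\eta_m\le1$, then the points $\omega^{mJ+j}$, $0\le j\le J$, lie in $D$, and*
$$\|\omega^{mJ+j}-\omega^{mJ}\|\le4\eta_mS_m,\tag{7}$$
$$\|\omega^{(m+1)J}-\omega^{mJ}+\eta_m\nabla E(\omega^{mJ})\|\le6L\eta_m^2S_m.\tag{8}$$

*Proof.* Put $z_j=\omega^{mJ+j}$ and $\eta=\eta_m\le1/4$. Any $z_j$ satisfying (7) lies in $D$, and (7) is trivial for $j=0$. If it holds for $z_0,\dots,z_{j-1}$, then (5) gives
$$\sum_{i=1}^j\|\nabla E_i(z_{i-1})-\nabla E_i(z_0)\|\le4L\eta S_m\le S_m.\tag{9}$$
Hence $\sum_{i=1}^j\|\nabla E_i(z_{i-1})\|\le2S_m$, and (3) gives $\|z_j-z_0\|\le2(\eta+\eta^2)S_m\le4\eta S_m$. This proves (7) by induction.

Now sum (3) over the cycle. By (9), replacing each $\nabla E_i(z_{i-1})$ by $\nabla E_i(z_0)$ in the gradient terms changes the sum by at most $4L\eta^2S_m$. The momentum terms contribute at most $2\eta^2S_m$. Since $L\ge1$, (8) follows. ∎

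**Lemma 2.** *Assume (A1), (A2) and $\beta\ge6L$. Suppose that*
$$\omega^{mJ}\in\Omega\qquad\text{and}\qquad G_m/\eta_m\ge12LS_m>0.\tag{10}$$
*Then (6) holds, $G_{m+1}/\eta_{m+1}\ge G_m/\eta_m$, and (10) holds with $m+1$ in place of $m$.*

*Proof.* Put $t=L\eta_m$ and $d=\omega^{(m+1)J}-\omega^{mJ}$. From (10) and $G_m\le S_m$ we get $t\le1/12$, so Lemma 1 applies. By (8) and (10),
$$\|d+\eta_m\nabla E(\omega^{mJ})\|\le\tfrac12\eta_mG_m,\qquad\text{and hence}\qquad\|d\|\le2\eta_mG_m.$$
Since $\nabla E$ is $L$-Lipschitz on the convex set $D$,
$$E(\omega^{(m+1)J})-E(\omega^{mJ})\le\nabla E(\omega^{mJ})\cdot d+\tfrac L2\|d\|^2\le-\big(\tfrac12-2t\big)\eta_mG_m^2.$$
This gives (6), and therefore $\omega^{(m+1)J}\in\Omega$.

Next, $L\|d\|\le2tG_m$ gives
$$G_{m+1}\ge(1-2t)G_m>0,\qquad 0<S_{m+1}\le(1+2t)S_m.$$
Also $1/\eta_{m+1}\ge(1+6t)/\eta_m$, by (4) and $\beta\ge6L$. As $t\le1/12$, we obtain
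$$\frac{G_{m+1}}{\eta_{m+1}}\ge(1-2t)(1+6t)\frac{G_m}{\eta_m}\ge(1+2t)\frac{G_m}{\eta_m}\ge12L(1+2t)S_m\ge12LS_{m+1}.$$
This chain contains both remaining claims. ∎

**Proof of Theorem 1.** By (A3), (10) holds for $m=0$. By Lemma 2 and induction, (10) and (6) hold for all $m$, and the sequence $G_m/\eta_m$ is nondecreasing. ∎

**Proof of Theorem 2.** Every $\omega^{mJ}$ lies in the compact set $\Omega$. With $B=\max_\Omega S$, (7) gives
$$\|\omega^{mJ+j}-\omega^{mJ}\|\le4B\eta_m\qquad(0\le j\le J).\tag{11}$$
So all the weights lie within distance $4B\eta_0$ of $\Omega$. ∎

**Proof of Theorem 3.** The nonnegative sequence $E(\omega^{mJ})$ decreases to a limit $E^*$. Sum (6) from $m$ onward and use $G_k/\eta_k\ge G_m/\eta_m$ for $k\ge m$:
$$E(\omega^{mJ})-E^*\ \ge\ \frac{G_m^2}{3\eta_m^2}\sum_{k\ge m}\eta_k^3\ \ge\ \frac{G_m^2}{3\eta_m^2}\int_0^\infty\frac{ds}{(1/\eta_m+\beta s)^3}\ =\ \frac{G_m^2}{6\beta}.\tag{12}$$
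Thus $G_m\to0$. By (11), $\|\nabla E(\omega^{mJ+j})\|\le G_m+4LB\eta_m\to0$ for $0\le j\le J$. This is the first assertion.

Let $K$ be the set of cluster points of the bounded sequence $\{\omega^i\}$. It is nonempty and compact. By (11) and the first assertion, $K\subset\Omega_0$ and $\|\omega^{i+1}-\omega^i\|\to0$.

Suppose that $K$ splits into two nonempty compact sets at distance $3\delta>0$. Eventually every iterate is within $\delta$ of $K$ and every step is shorter than $\delta$. From then on the sequence stays within $\delta$ of just one of the two sets, so the other contains no cluster point. This contradiction shows that $K$ is connected. Under (A4) it is a single point $\omega^*$, and $\omega^i\to\omega^*$. ∎

The proofs are complete. The following remarks concern their scope.

**Remark 2 (Other formulations).** The proofs use only that $E\ge0$, that $\Omega$ is compact, and that (5) holds on a convex set containing the iterates. They therefore cover the following variants.

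- The penalty may be placed on whole weight vectors, provided the gradients remain locally Lipschitz and $\Omega$ remains compact.
- The pure batch method is the case of a single summand $E_1=E$.
- The coefficient $\alpha_{m,j}$ may be formed from $\nabla E_j(\omega^{mJ})$. The momentum terms in Lemma 1 then total at most $\eta_m^2S_m$.
- Suppose that $f$ is (2) and that a bound $|\omega_k^i\cdot x^j|\le C$ is assumed in advance. Then $D$ may be replaced by the convex set $\{\omega:|\omega_k\cdot x^j|\le C\text{ for all }k,j\}$. Since $(f^{1/2})''$ is bounded, (5) holds there with $L$ depending only on $C$, the model and the data.

**Remark 3 (A lower bound on $\beta$ is necessary).** Take $N=n=\lambda=1$, $J=2$, $x^1=1$, $x^2=-1$, $O^1=O^2=0$, and $f$ as in (2) with $a=1$. Choose a compactly supported $C^2$ function $g$ with $g(w)^2=(w-1)^2+2-f(w)^{1/2}$ on $[-1,1]$. On this interval,
$$E_1=\tfrac12(w-1)^2+1,\qquad E_2=\tfrac12(w+1)^2+1,\qquad E=w^2+3.$$
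Let $\omega^0=1/2$, $0<\beta\le2$ and $0<\eta_0\le1/8$. The steps move alternately part of the way towards $1$ and $-1$, so the momentum opposes each gradient step after the first. With $w_m=\omega^{2m}$ and $h_m=\eta_m-\eta_m^2$, we have $w_1>0$ and
$$w_{m+1}=(1-h_m)^2w_m-h_m^2\qquad(m\ge1).$$
Put $P_m=\prod_{1\le k<m}(1-h_k)^2=O(m^{-2/\beta})$. Since $\beta\le2$,
$$w_m/P_m=w_1-\sum_{1\le k<m}h_k^2/P_{k+1}\to-\infty.$$
So $w_m\ge0>w_{m+1}$ for some $m\ge1$. For this $m$ we have $|w_{m+1}|\le h_m^2<h_{m+1}/2$, whence
$$|w_{m+2}|-|w_{m+1}|\ge h_{m+1}\big(h_{m+1}-2|w_{m+1}|\big)>0.$$
The error therefore increases in some cycle, however small $\eta_0$ is.

## 5. Conclusions

Under (A1)–(A3), monotonicity, boundedness and weak convergence of PSNN training with a smoothing $L_{1/2}$ penalty and momentum follow from one cycle estimate and one induction. Assumption (A4) adds strong convergence. The reason is that the gradient norm at the start of a cycle cannot shrink faster than the learning rate. The same fact gives the explicit estimate $\|\nabla E(\omega^{mJ})\|^2\le6\beta\,(E(\omega^{mJ})-E^*)$.
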